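# Hidden Markov Processes and Finite Dimension in Branching Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Observable operator models generate all stationary, finite-valued processes of finite dimension, whereas hidden Markov models (HMMs) generate only some of them. We show that the difference can be detected by letting time branch. A finite-dimensional process with algebraic probabilities, or with invertible observable operators, has a finite-state HMM if and only if, for every $b$, it occurs along all rays of a finite-dimensional process on the $b$-ary tree. More generally, for any finite-dimensional process, a single such tree process with $b\gamma^2>1$ forces an HMM. Here $\gamma$ is the infimum of the exponential decay factors of non-vanishing state trajectories. The dimension of the tree process may be arbitrarily large, and the HMM obtained is exact. No fixed $b$ works for all processes, and $b\gamma^2>1$ cannot be weakened to $b\gamma\ge 1/4$.

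## 1 Introduction

The subject of this article is a characterization of hidden Markov processes by a dimension condition.

The *dimension* of a stationary, finite-valued process is the dimension of the space spanned by the conditional distributions of its future, given finite pieces of its past. Jaeger [12] calls this space, with its natural operators, the *conditioned continuation representation* (CCR). Its dimension is finite exactly when the process has an *observable operator model* (OOM).

Hidden Markov processes have finite dimension, but the converse fails [10, 8]. Some finite-dimensional processes do not even have a finite quantum model [9]. The classical necessary and sufficient condition for a hidden Markov model (HMM) is due to Heller [11]: a suitable invariant cone must be finitely generated. For surveys see [6, 16]. Jaeger, having separated OOMs from HMMs by an irrational rotation, asked for a general explanation of the difference. He also raised the possibility of a viewpoint from which HMMs, which linear algebra singles out only through inequalities between matrix entries, would look natural [12, sections 5 and 6].

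We obtain such a viewpoint by replacing the time axis with a tree in which every moment has $b$ successors. A *branching* of a process is a random labeling of this tree which shows the given process along every ray. A branching has a CCR of its own, spanned by the conditional distributions of subtrees given observations outside them. Our main result is the following.

*Consider a finite-dimensional process whose probabilities are algebraic numbers, or whose observable operators are invertible. It is a hidden Markov process if and only if it has a finite-dimensional branching for every $b$. One sufficiently large $b$, depending only on the process, is enough.*

For instance, if the operators of the CCR are rational $m\times m$ matrices with common denominator $q$, any $b>q^{2m}$ will do.

An example shows why the size of $b$ matters. Take a process in which runs of $a$'s are separated by $c$'s, and a run lasts at least $n$ steps with probability $\beta^n(3+\cos n\varphi)/4$. If $\varphi$ is an irrational multiple of $\pi$, there is no HMM. If $b\beta\le 1/2$, there is nevertheless a finite-dimensional branching: a run is handed on to at most one child, so its phase never has to be copied. For larger $b$ the runs multiply, and copying becomes unavoidable. The theorem says that, under its hypotheses, branching exposes every obstruction to an HMM, whether or not a rotation is involved.

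The idea that only classical information can be copied has several known forms. The no-broadcasting theorem [3] treats perfect copies in general state spaces. Aubrun, Müller-Hermes and Plávala [2] characterize separability by extendibility to arbitrarily many parties, and show that no finite number suffices for general cones. Finitely many copies give approximate classicality, with an error that depends on the dimension [7]. In our situation there are finitely many imperfect copies per step, the copying device has arbitrary finite dimension, and the conclusion is exact. The threshold is of the type found by Kesten and Stigum [14], whose martingale construction we adapt.

Section 2 contains the definitions and the theorem. Section 3 reduces the theorem to a statement about tangent directions of a cone. Section 4 shows how states can be read off subtrees. Section 5 finishes the proof and works out the example.

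## 2 From HMMs to processes on trees

Let $X=(X_t)$ be a stationary process with values in a finite alphabet $\Sigma$. Write $P[w]$ for the probability of the word $w\in\Sigma^*$, and $\varepsilon$ for the empty word. We call $X$ a *hidden Markov process* if it is distributed like a function of a finite-state Markov chain. This is equivalent to the usual definition with random emissions.

**Definition 1** *For $\mathfrak d:\Sigma^*\to\mathbb R$ and $u\in\Sigma^*$, put $(\mathfrak t_u\mathfrak d)(w)=\mathfrak d(uw)$. The* CCR *of $X$ is the space $\mathfrak G$ spanned by the functions $\mathfrak t_uP$, together with the* observable operators *$\mathfrak t_a$, $a\in\Sigma$, acting on it.*

We give $\mathfrak G$ the supremum norm, in which every $\mathfrak t_u$ is a contraction.

Fix $b\ge2$. The vertices of the $b$-ary tree are the words $v\in\{1,\dots,b\}^*$, and $|v|$ is the depth of $v$. Let $\Omega$ be the set of labelings of the vertices by elements of $\Sigma$. The map $\theta_v:\Omega\to\Omega$ extracts the labeling of the subtree rooted at $v$, including the label of $v$. We write $\theta_v\nu$ for the image of a measure $\nu$ under this map.

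**Definition 2** *A* $b$-branching *of $X$ is a probability measure $Q$ on $\Omega$ under which the labels along every ray from the root are distributed like $X_0,X_1,\dots$ Its* continuation space *$V$ is the linear span of the measures $\theta_v(1_AQ)$, where $v$ is any vertex and $A$ is any event depending on finitely many labels outside the subtree of $v$. The* dimension *of $Q$ is $\dim V$.*

This is a probabilistic version of the dimension used for formal series on trees [4].

**Proposition 1** *If $X$ has an HMM with $k$ states, then for every $b$ it has a $b$-branching of dimension at most $k$.*

**Proof.** Run the hidden chain on the tree, with independent transitions to the children of each vertex. Given the hidden state at $v$, the subtree of $v$ is independent of everything outside it. So $V$ lies in the span of the $k$ tree distributions obtained by fixing the state at the root. □

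The converse involves the following quantity.

**Definition 3** *For $X$ of finite dimension, the* decay floor *$\gamma=\gamma(X)$ is the infimum of*
$$\limsup_{n\to\infty}\|\mathfrak t_{a_1\dots a_n}\mathfrak d\|^{1/n}$$
*over all $\mathfrak d\in\mathfrak G$ and all infinite words $a_1a_2\dots$ such that $\mathfrak t_{a_1\dots a_n}\mathfrak d\ne0$ for every $n$.*

**Proposition 2** *Let $X$ have dimension $m<\infty$.*

1. *If all $\mathfrak t_a$ are invertible on $\mathfrak G$, then $\gamma>0$.*
2. *If all $P[w]$ are algebraic numbers, then $\gamma>0$.*
3. *If, for a positive integer $q$, all $q\mathfrak t_a$ have integer matrices in some basis of $\mathfrak G$, then $\gamma\ge q^{-m}$.*

**Proof.** In case 1 we have $\gamma\ge\min_a\|\mathfrak t_a^{-1}\|^{-1}$.

In case 2, choose a basis among the $\mathfrak t_uP$. The matrices of the $\mathfrak t_a$ then have entries in a number field. Choose a positive integer $q$ whose product with each entry is an algebraic integer.

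In cases 2 and 3, let $A_n$ be the matrix of $\mathfrak t_{a_1\dots a_n}$. The kernels of the $A_n$ increase, so they are eventually constant. Let $r$ be the eventual rank. A vector $\mathfrak d$ as in definition 3 lies outside the eventual kernel.

A nonzero $r\times r$ minor of $q^nA_n$ is an algebraic integer. Its field norm has modulus at least 1, and its conjugates grow at most exponentially in $n$. Hence the corresponding minor of $A_n$ has modulus at least $c^n$, where $c>0$ does not depend on the word. In case 3 we can take $c=q^{-m}$. Since the $A_n$ are uniformly bounded, their smallest nonzero singular values are at least a constant times $c^n$. Thus $\gamma\ge c$. □

**Theorem** *Let $X$ be a stationary, finite-valued process of finite dimension. If $X$ has a finite-dimensional $b$-branching with $b\gamma^2>1$, then $X$ is a hidden Markov process.*

*Consequently, if $\gamma>0$, and in particular in the cases of proposition 2, the following are equivalent:*

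1. *$X$ is a hidden Markov process.*
2. *$X$ has a finite-dimensional $b$-branching for every $b$.*
3. *$X$ has a finite-dimensional $b$-branching for some $b>\gamma^{-2}$.*

By proposition 1, only the first assertion needs a proof.

## 3 From cones to stationary flags

In this section we show that a counterexample to the theorem would leave a stationary trace: an invariant distribution on infinite words and on nested tangent directions of a cone. Until the theorem is proved, $Q$ is a $b$-branching of $X$ with $\dim V<\infty$ and $b\gamma^2>1$.

We give $V$ the total variation norm. Let $K$ be the closed cone of nonnegative measures in $V$. Choose a basis of $V$ in $K$ and let $\mu$ be its sum. Then $|\nu|\le c\|\nu\|\mu$ for all $\nu\in V$, with a constant $c$.

If $\nu\in V$, and $h$ is a bounded measurable function of the labels outside the subtree of $v$, then
$$\theta_v(h\nu)\in V. \tag{1}$$
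For $h$ depending on finitely many labels this follows from definition 2. The general case follows by approximation in $L^1(|\nu|)$, because $V$ is closed.

For a word $w$ of length $n$ and a vertex $v$ of depth $n$, let $\chi_v$ indicate that the $n$ proper ancestors of $v$, read from the root, spell $w$. For any finite signed measure $\nu$ on $\Omega$, put
$$\tau_w\nu=b^{-n}\sum_{|v|=n}\theta_v(\chi_v\nu).$$
These operators are positive contractions. They preserve $V$ and satisfy $\tau_{wa}=\tau_a\tau_w$.

Define $\pi$ on $V$ by $(\pi\nu)(w)=(\tau_w\nu)(\Omega)$. It gives the distribution along a uniformly chosen ray. We have $\pi\tau_w=\mathfrak t_w\pi$ and $\pi Q=P$. Put
$$V'=\pi^{-1}\mathfrak G,\qquad K'=K\cap V'.$$
Both are invariant under all $\tau_w$.

**Definition 4** *A set $A\subseteq V$ is* tame *if $\pi A$ lies in a cone generated by finitely many elements of $\pi K$.*

Tameness passes to subsets, to finite unions, and to images under $\tau_w$. The next proposition is an application of Heller's construction [11].

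**Proposition 3** *If for some $n\ge1$ all the sets $\tau_wK'$ with $|w|=n$ are tame, then $X$ is a hidden Markov process.*

**Proof.** Take a finitely generated subcone of $\pi K$ containing all these sets $\pi\tau_wK'$, and intersect it with $\mathfrak G$. This gives a finitely generated cone $D_0\subseteq\pi K'$ with $\mathfrak t_w\pi K'\subseteq D_0$ for $|w|=n$. The cone
$$D=\sum_{|u|<n}\mathfrak t_u(D_0+\mathbb R_{\ge0}P)\subseteq\pi K'$$
is therefore finitely generated, contains $P$, and is invariant under every $\mathfrak t_a$.

Normalize its generators $\mathfrak d_i$ by $\mathfrak d_i(\varepsilon)=1$, and write $\mathfrak t_a\mathfrak d_i=\sum_jM_a(i,j)\mathfrak d_j$ with $M_a(i,j)\ge0$. Evaluation at $\varepsilon$ gives $\sum_{a,j}M_a(i,j)=1$. Consider the Markov chain which moves from $(a',i)$ to $(a,j)$ with probability $M_a(i,j)$. Started with second coordinate $i$, its subsequent first coordinates have the word probabilities $\mathfrak d_i$. Since $P$ is a convex combination of the $\mathfrak d_i$, some initial distribution generates $X$. As $X$ is stationary, Cesàro averaging gives a stationary initial distribution which does the same. □

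From now on we assume that $X$ is *not* a hidden Markov process.

Call a word $w$ *wild* if $\tau_wK'$ is not tame. There are wild words of every length, and every factor of a wild word is wild. By compactness there is a nonempty minimal subshift $M\subseteq\Sigma^{\mathbb Z}$ all of whose words are wild. Fix an ergodic invariant probability $\mathbb P$ on $M$. For $\omega\in M$ and $s\le t$, write
$$\tau_{s,t}=\tau_{\omega_s\dots\omega_{t-1}}.$$

Choose a word of $M$ whose operator has minimal rank on $V$. By minimality of $M$, it occurs in every word of $M$ of some length $\ell$. So all $\tau_{s,t}$ with $t-s\ge\ell$ have the same rank. Put $R_t=\tau_{t-\ell,t}V$. It follows that
$$V=R_t\oplus\ker\tau_{t,t+\ell},$$
that the operators respect this splitting, and that $\tau_{t,t+1}$ maps $R_t$ bijectively onto $R_{t+1}$. Only finitely many splittings and bijections occur.

Put $R'_t=R_t\cap V'$. Its dimension is locally constant in $\omega$ and nondecreasing in $t$, hence constant by minimality. Thus $\tau_{t,t+1}R'_t=R'_{t+1}$.

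We now separate the slowly decaying directions from the quickly decaying ones.

**Proposition 4** *There are numbers $b^{-1/2}<\lambda<\Lambda<\gamma$ with the following property. For $\mathbb P$-almost every $\omega$ there are projections $\Pi_t$ of $V$ onto subspaces $H_t\subseteq R_t$, depending measurably and stationarily on $\omega$, and numbers $C_t\ge1$ with $\log C_t=o(|t|)$, such that:*

1. *$\Pi_{t+1}\tau_{t,t+1}=\tau_{t,t+1}\Pi_t$, and $\tau_{t,t+1}$ maps $H_t$ bijectively onto $H_{t+1}$.*
2. *With $J_{t,n}=(\tau_{t,t+n}|_{H_t})^{-1}\Pi_{t+n}$, for all $n\ge0$,*
$$\|\tau_{t,t+n}(1-\Pi_t)\|\le C_t\lambda^n,\qquad \|J_{t,n}\|\le C_t\Lambda^{-n}. \tag{2}$$
3. *For all sufficiently large $n$, the maps $\pi\tau_{0,n}$ and $\pi\tau_{0,n}\Pi_0$ agree on $R'_0$.*

**Proof.** We use the two-sided multiplicative ergodic theorem [1, sections 3.4 and 4.3]. For a bounded linear cocycle with bounded inverse over an invertible ergodic system, it gives a measurable invariant splitting into subspaces with distinct Lyapunov exponents. Each subspace consists of the vectors having its exponent in both time directions. The corresponding exponential estimates, with any positive slack in the exponent, hold with constants that grow subexponentially along orbits. The norms of the projections also grow subexponentially.

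Apply this to the spaces $R_t$. Choose $\lambda,\Lambda$ so that $[\log\lambda,\log\Lambda]$ contains no exponent. Let $H_t$ be the sum of the subspaces with exponent above $\log\Lambda$. Project onto it along the remaining subspaces and $\ker\tau_{t,t+\ell}$. This gives 1 and 2.

The same theorem applies to the spaces $R'_t$. Their Lyapunov subspaces lie in those of $R_t$, so $\Pi_0R'_0\subseteq R'_0$. For $x\in R'_0$, the vector $\pi(x-\Pi_0x)$ therefore belongs to $\mathfrak G$. Its trajectory along $\omega$ is $O(\lambda^n)$. Since $\lambda<\gamma$, this trajectory reaches zero. Applying this to a basis of $R'_0$ gives 3. □

Polyhedral cones can be recognized by the fact that their cones of feasible directions are closed (cf. [15]). We need an iterated, dynamical version of this idea. Fix a Euclidean norm $|\cdot|_2$ on $V$.

**Definition 5** *A* flag *of length $i\ge0$ is an orthonormal tuple $x=(x_1,\dots,x_i)$ in $V$. Put $Y_j=\operatorname{span}(x_1,\dots,x_j)$ and $Y_0=\{0\}$. For $y\in V$, let $y^{(j)}$ be the component of $y$ orthogonal to $Y_{j-1}$. For $\eta>0$ put*
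$$U_\eta(x)=\Big\{y\in V:\ y^{(j)}\ne0\ \text{ and }\ \big|\,y^{(j)}/|y^{(j)}|_2-x_j\big|_2<\eta\ \text{ for } j=1,\dots,i\Big\}.$$
*Let $\mathcal F_i$ be the compact space of pairs $(\omega,x)$, where $\omega\in M$ and $x$ is a flag of length $i$ in $R'_0$. Such a pair is* wild *if none of the sets*
$$\tau_{0,n}\big(U_\eta(x)\cap K\cap R'_0\big),\qquad n\ge0,\ \eta>0, \tag{3}$$
*is tame.*

Shifting $\omega$, applying $\tau_{0,1}$ to $x$, and orthonormalizing by the Gram–Schmidt procedure defines a homeomorphism of $\mathcal F_i$. It takes wild pairs to wild pairs. Indeed, $\tau_{0,1}$ acts continuously on the directions in each $R'_0/Y_{j-1}$. So for small $\eta'$ it maps $U_{\eta'}(x)\cap R'_0$ into any prescribed $U_\eta$ of the new flag.

The wild pairs form a Borel set. To see this, fix $n$, $\eta$ and $k$. Consider the condition that $k$ given probability measures in $K$ witness the tameness of (3). It is closed jointly in $(\omega,x)$ and these measures, for three reasons: only finitely many letters of $\omega$ matter, the relation $y\in U_\eta(x)$ is open, and the coefficients needed for a given $y$ are bounded by its mass. The probability measures in $K$ form a compact set. Hence the pairs which are not wild form a countable union of closed sets.

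**Definition 6** *A* wild measure of length $i$ *is an invariant probability on $\mathcal F_i$ which projects to $\mathbb P$ and is carried by wild pairs. It is* feasible *if almost surely*
$$\Pi_0x_j\in K+\Pi_0Y_{j-1}\qquad(j=1,\dots,i). \tag{4}$$

Since $K\cap R'_0\supseteq\tau_{-\ell,0}K'$, the measure $\mathbb P$ itself is a wild measure of length 0.

**Proposition 5** *If there is a feasible wild measure of length $i$, then there is a wild measure of length $i+1$.*

**Proof.** Take a typical pair $(\omega,x)$. By (4) there are $u_j\in x_j+Y_{j-1}$ with $\Pi_0u_j\in K$.

For $\eta<1/2$, a vector $y=\sum_j\delta_jx_j\in U_\eta(x)\cap Y_i$ has $\delta_j>0$ and $\delta_{j+1}\le2\eta\delta_j$. Its coordinates in the basis $(u_j)$ are therefore $\delta_j(1+O(\eta))$, which are positive for small $\eta$. So $\Pi_0y$ lies in the cone generated by the $\Pi_0u_j$. By proposition 4(3),
$$\tau_{0,n}\big(U_\eta(x)\cap Y_i\big)\ \text{ is tame for small }\eta\text{ and large }n. \tag{5}$$

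Let $B(\omega,x)$ be the set of unit vectors $d\in R'_0$, orthogonal to $Y_i$, for which $(\omega,(x,d))$ is wild. It is closed, since $U_{\eta/2}(x,d')\subseteq U_\eta(x,d)$ when $|d-d'|_2<\eta/2$.

Suppose it were empty. Each admissible $d$ would come with numbers $\eta_d,n_d$ making its set (3) tame. Finitely many of the balls of radius $\eta_d$ cover the sphere of admissible directions. Hence
$$\tau_{0,n}\big((U_\eta(x)\setminus Y_i)\cap K\cap R'_0\big)$$
would be tame for small $\eta$ and large $n$. Together with (5), this contradicts the wildness of $(\omega,x)$.

So the sections $B(\omega,x)$ are almost surely nonempty. The compact sections of a Borel set depend measurably on the base point and admit a Borel selection [13, Theorem 28.8]. Use a selection to lift the given measure to $\mathcal F_{i+1}$, and take a weak limit point of the Cesàro averages of its forward images. The limit is invariant.

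All the averages have the same marginal on $\mathcal F_i$, and all give integral zero to the function $\operatorname{dist}(d,B(\omega,x))$. This function is bounded, measurable in $(\omega,x)$, and uniformly Lipschitz in $d$. By Lusin's theorem its integral is continuous under weak convergence with fixed marginal. Hence the limit is carried by wild pairs. □

It remains to show that every wild measure is feasible. This is where the tree is used.

## 4 Reading states off subtrees

In this section we fix $\omega$ as in proposition 4. When the root is placed at time $t$, the indicator $\chi_v$ for $|v|=n$ refers to the word $\omega_t\dots\omega_{t+n-1}$.

First we construct an unbiased estimator of the slow part of a state, in the manner of [14].

**Proposition 6** *There are measurable maps $W_t:\Omega\to H_t$, depending stationarily on $\omega$, with $\|W_t\|_{L^2(\mu)}=O(C_t)$, such that*
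$$\int W_t\,d\nu=\Pi_t\nu\quad(\nu\in V),\qquad W_t=b^{-n}\sum_{|v|=n}\chi_v\,J_{t,n}(W_{t+n}\circ\theta_v)\quad\mu\text{-a.e.} \tag{6}$$

**Proof.** Choose events $A_1,\dots,A_d$ such that the numbers $\nu(A_l)$ are coordinates on $V$, and let $\nu^1,\dots,\nu^d$ be the dual basis. The bounded function $\xi=\sum_l1_{A_l}\nu^l$ satisfies $\int\xi\,d\nu=\nu$ for every $\nu\in V$. Put
$$Z_{t,n}=b^{-n}\sum_{|v|=n}\chi_v\,J_{t,n}(\xi\circ\theta_v). \tag{7}$$
By (1), $\int Z_{t,n}\,d\nu=J_{t,n}\tau_{t,t+n}\nu=\Pi_t\nu$.

Let $a=\omega_{t+n}$. Since $J_{t,n}=J_{t,n+1}\tau_a$, we have
$$Z_{t,n+1}-Z_{t,n}=b^{-n}\sum_{|v|=n}\chi_v\,(D\circ\theta_v),\qquad D=J_{t,n+1}\Big(1_{\{\text{root label }a\}}\frac1b\sum_{s=1}^b\xi\circ\theta_s-\tau_a\xi\Big).$$
The function $D$ is bounded by $O(C_t\Lambda^{-n})$, and it has integral zero against every element of $V$.

For distinct $v,v'$ of depth $n$, the function $\chi_v\chi_{v'}(D\circ\theta_{v'})$ depends only on labels outside the subtree of $v$. By (1), the summands above are therefore orthogonal in $L^2(\mu)$. Consequently
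$$\|Z_{t,n+1}-Z_{t,n}\|_{L^2(\mu)}=O\big(C_t(\sqrt b\,\Lambda)^{-n}\big).$$
This is summable, so $Z_{t,n}$ converges almost everywhere and in $L^2(\mu)$. Call the limit $W_t$. The norm bound and the first identity follow. For the second, let $l\to\infty$ in
$$Z_{t,n+l}=b^{-n}\sum_{|v|=n}\chi_v\,J_{t,n}(Z_{t+n,l}\circ\theta_v),$$
noting that $\theta_v\mu$ is dominated by a multiple of $\mu$. □

Now suppose that subspaces $S_t\subseteq H_t$ with $\tau_{t,t+1}S_t=S_{t+1}$ are given.

**Definition 7** *Place the root at time $t$. The* escape event *$E_t$ is the event that some vertex $v$, of any depth $n\ge0$, has $\chi_v=1$ and $W_{t+n}\circ\theta_v\notin S_{t+n}$. A vertex $v$ of depth $n$ is* live *if $\chi_v=1$ and its subtree belongs to $E_{t+n}$. Let $O_v$ be the event that some vertex other than $v$, of the same depth, is live.*

We have $O_v\subseteq E_t$, and $O_v$ depends only on labels outside the subtree of $v$.

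By (6), a vertex which witnesses $E_t$ has a child which also witnesses it. So almost everywhere on $E_t$ there is a live vertex at every depth. It follows that
$$\text{almost everywhere on }E_t,\ \ O_v\text{ fails for at most one vertex }v\text{ of each depth.} \tag{8}$$
Conditioning on $E_t$ may lead out of $V$. By (8), it can be replaced at small cost by conditioning on the events $O_v$, which stays in $V$.

**Proposition 7** *Let $\nu\in V$ be such that $\rho=1_{E_t}\nu$ is nonnegative. Let $g:\Omega\to[0,1]$ depend only on labels at depths less than $k$. For $n\ge k$ put*
$$p_n(g)=b^{-n}\sum_{|v|=n}\theta_v\big(g\,\chi_v1_{O_v}\,\nu\big).$$
*Then $p_n(g)\in K$ and $p_n(g)\le p_n(1)$. Moreover,*
$$\Big\|p_n(g)-\tau_{t,t+n}\int gW_t\,d\rho\Big\|\le c_k\,\lambda^n\,\|\rho\|\max_{t\le s\le t+n}C_s, \tag{9}$$
*where $c_k$ depends only on $k,b,\lambda,\Lambda$.*

**Proof.** The first assertions follow from (1) and $O_v\subseteq E_t$. Write $p_n=p_n(g)$. By (8),
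$$\|p_n-\tau_{t,t+n}(g\rho)\|\le b^{-n}\|\rho\|. \tag{10}$$
So $\Delta_l=p_{l+1}-\tau_{t+l,t+l+1}p_l$ has norm at most $2b^{-l}\|\rho\|$ for $l\ge k$. Also $\|p_k\|\le\|\rho\|$.

For the fast part of $p_n$ we have
$$(1-\Pi_{t+n})p_n=\tau_{t+k,t+n}(1-\Pi_{t+k})p_k+\sum_{l=k}^{n-1}\tau_{t+l+1,t+n}(1-\Pi_{t+l+1})\Delta_l .$$
By (2) and $b\lambda>1$, this satisfies a bound of the form (9).

For the slow part, (7) gives
$$\int gZ_{t,l}\,d\rho=J_{t,l}\int\xi\,d\big(\tau_{t,t+l}(g\rho)\big).$$
By (10) and $\int\xi\,dp_l=p_l$, this differs from $J_{t,l}p_l$ by $O(C_t(b\Lambda)^{-l}\|\rho\|)$. Hence $J_{t,l}p_l\to\int gW_t\,d\rho$. Applying $\tau_{t,t+n}$ and telescoping, we get
$$\tau_{t,t+n}\int gW_t\,d\rho-\Pi_{t+n}p_n=\sum_{l\ge n}J_{t+n,\,l+1-n}\,\Delta_l .$$
The right side has norm $O(C_{t+n}b^{-n}\|\rho\|)$, and $b^{-1}<\lambda$. □

## 5 From trees back to HMMs

The estimate (9) is only approximate. The following standard fact will turn it into an exact statement.

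**Proposition 8** *The sum of a convergent series $\sum d_n$ in a finite-dimensional space lies in the relative interior of the cone of finite nonnegative combinations of the $d_n$.*

**Proof.** The sum lies in the closure of this cone. If it were not in the relative interior, some linear functional would vanish on the sum, be nonnegative on all $d_n$, and be positive on one of them. This is impossible. □

**Proposition 9** *Every wild measure is feasible.*

**Proof.** Outline: we treat the flag one vector at a time. The next vector is a signed measure, but it is nonnegative on an escape event to which the earlier vectors give no mass. Detecting this event in side branches further and further in the past expresses its slow part as a series of nonnegative measures.

*Preparations.* All statements are meant almost surely for the given wild measure. By invariance, a statement which holds almost surely at time 0 holds almost surely at all times. We use two consequences of Poincaré recurrence:

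- A nondecreasing stationary sequence is constant.
- A finite-valued stationary sequence of real numbers is bounded along some sequence of times tending to $+\infty$, and along one tending to $-\infty$. (Here "finite-valued" means that no term is infinite.)

Let $Y_{j,t}\subseteq R'_t$ be the orbit of $Y_j$, for $t\in\mathbb Z$. Define subspaces
$$F^j_t=\{\nu\in V:\ |\nu|\le z\text{ for some }z\in K\cap\Pi_tY_{j,t}\},\qquad S^j_t=F^j_t\cap H_t .$$
They increase with $j$. They are stationary and measurable, since the defining relation between $\nu$ and the subspace $\Pi_tY_{j,t}$ is closed once $\|z\|$ is bounded.

Positivity of the operators gives $\tau_{t,t+1}F^j_t\subseteq F^j_{t+1}$. So $\dim S^j_t$ is nondecreasing, hence constant, and $\tau_{t,t+1}S^j_t=S^j_{t+1}$. Let $E^j_t$ be the escape events of this family. They decrease with $j$.

We prove (4) by induction on $j$, together with the statement
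$$|\nu|(E^j_t)=0\quad\text{for all }\nu\in Y_{j,t}\text{ and all }t. \tag{11}$$
For $j=0$ there is nothing to show.

*The induction step.* Let $j\ge1$, and abbreviate $S_t=S^{j-1}_t$ and $E_t=E^{j-1}_t$. Let $\nu_t\in R'_t$ be the two-sided orbit of $\nu_0=x_j$, without normalization.

For a wild pair, every $U_\eta(x)$ meets $K$. Hence $x_j$ lies in the closure of $K+Y_{j-1}$. The same argument at time $t$ puts $\nu_t$ in the closure of $K+Y_{j-1,t}$. By (11) for $j-1$,
$$\rho_t:=1_{E_t}\nu_t\ge0,\qquad\|\rho_t\|\le\operatorname{dist}(\nu_t,Y_{j-1,t}). \tag{12}$$
If $f\ge0$ is $\mu$-integrable and vanishes outside $E_n$, then $\chi_v(f\circ\theta_v)$ vanishes outside $E_0$ for $|v|=n$. Therefore
$$\int f\,d\rho_n=b^{-n}\sum_{|v|=n}\int\chi_v\,(f\circ\theta_v)\,d\rho_0 . \tag{13}$$

To obtain (11) for $j$, it suffices to show that
$$W_0\in S^j_0\qquad\rho_0\text{-almost everywhere.} \tag{14}$$
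Indeed, the same then holds at every time. Taking for $f$ in (13) the indicator of $\{W_n\notin S^j_n\}$ gives $\rho_0(E^j_0)=0$. Since $E^j_0\subseteq E_0$, this means $|\nu_0|(E^j_0)=0$, and (11) follows.

We prove (4) and (14) in two cases. Each case is invariant under time shifts, by proposition 4(1).

*Case 1: $\Pi_0\nu_0\in\Pi_0Y_{j-1}$.* Then (4) is immediate. Moreover, $\nu_0$ differs from an element of $\ker\Pi_0$ by an element of $Y_{j-1}$. By (2) and the induction hypothesis, $\rho_n\le O(\lambda^n)\mu$. Using (6), $J_{0,n}S_n=S_0$ and (13), we find
$$\int\operatorname{dist}(W_0,S_0)\,d\rho_0\le C_0\Lambda^{-n}\int\operatorname{dist}(W_n,S_n)\,d\rho_n=O\big(C_n(\lambda/\Lambda)^n\big).$$
The right side tends to zero, which proves (14).

*Case 2: $\Pi_0\nu_0\notin\Pi_0Y_{j-1}$.* The ratio
$$\operatorname{dist}(\nu_t,Y_{j-1,t})\,/\,\operatorname{dist}(\Pi_t\nu_t,\Pi_tY_{j-1,t})$$
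is finite. It is stationary, because it is unchanged when $\nu_t$ is rescaled or modified by an element of $Y_{j-1,t}$. So it is bounded at the times $-n$, for $n$ in some infinite set $N$. Also $\|\Pi_{-n}\nu_{-n}\|=\|J_{-n,n}\nu_0\|\le C_{-n}\Lambda^{-n}\|\nu_0\|$. By (12),
$$\|\rho_{-n}\|\le\Lambda^{-n}e^{o(n)}\qquad(n\in N). \tag{15}$$

Let $p^{(n)}\in K$ be the measure $p_n(1)$ of proposition 7, formed from $\nu_{-n}$ with the root at time $-n$. Outside $E_{-n}$ we have $W_{-n}\in S_{-n}$. So (6) gives $\int W_{-n}\,d\rho_{-n}\equiv\Pi_{-n}\nu_{-n}$ modulo $S_{-n}$. Now (9) with $k=0$ and (15) yield
$$p^{(n)}\longrightarrow\Pi_0\nu_0\quad\text{in }V/S_0\qquad(n\to\infty,\ n\in N). \tag{16}$$

The sequence $p^{(n)}$ starts at $p^{(0)}=0$ and is increasing. To see this, substitute $\nu_{-n}=\tau_{-n-1,-n}\nu_{-n-1}$ in its definition:
$$p^{(n+1)}-p^{(n)}=b^{-n-1}\sum_{s=1}^b\sum_{|v|=n}\theta_{sv}\Big(\chi_{sv}\big(1_{O_{sv}}-1_{O_v}\circ\theta_s\big)\nu_{-n-1}\Big).$$
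Here $O_v$ refers to a root at time $-n$, while $O_{sv}$ and $\chi_{sv}$ refer to a root at time $-n-1$. When $\chi_{sv}=1$, a vertex which is live within the subtree of $s$ is live in the whole tree. So the factor multiplying $\nu_{-n-1}$ is nonnegative. It vanishes outside $E_{-n-1}$, and on this event $\nu_{-n-1}$ is nonnegative.

Apply proposition 8 in $V/S_0$ to the increments of $p^{(n)}$ along $N$. For every $n\in N$ it gives a $\delta>0$ with
$$\Pi_0\nu_0-\delta p^{(n)}\in K+S_0 .$$
Every element of $S_0$ is dominated in absolute value by an element of $K\cap\Pi_0Y_{j-1}$. Hence there is $z\in K\cap\Pi_0Y_{j-1}$ with
$$\Pi_0\nu_0+z\ge\delta p^{(n)}\ge0 .$$
This proves (4). It also shows that $p^{(n)}\in F^j_0$, first for $n\in N$ and then, by monotonicity, for all $n$.

It remains to prove (14). Shift the last conclusion by $n$ steps. It says that the measure $p_n(1)$ formed from $\nu_0$, with the root at time 0, belongs to $F^j_n$. (Orthonormalizing the flag changes $\nu_0$ only by a positive factor and an element of $Y_{j-1}$, which vanishes on $E_0$.)

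Let $g$ be the indicator of an event depending on finitely many labels, and put $y=\int gW_0\,d\rho_0\in H_0$. For large $n$ we have $0\le p_n(g)\le p_n(1)$, so $p_n(g)\in F^j_n$. By (9),
$$\operatorname{dist}(\tau_{0,n}y,F^j_n)\le\lambda^ne^{o(n)}.$$
Since $S^j_n=F^j_n\cap H_n$, there is a least finite $\kappa_n\ge1$ such that
$$\operatorname{dist}(u,S^j_n)\le\kappa_n\operatorname{dist}(u,F^j_n)\qquad(u\in H_n).$$
The sequence $\kappa_n$ is stationary, so it is bounded along some sequence $n\to\infty$. Applying $J_{0,n}$ at those times gives
$$\operatorname{dist}(y,S^j_0)\le C_0\,\kappa_n(\lambda/\Lambda)^ne^{o(n)}\longrightarrow0 .$$
Thus $\int gW_0\,d\rho_0\in S^j_0$ for all such $g$, which proves (14). □

**Proof of the theorem.** If $X$ were not a hidden Markov process, section 3 would give a wild measure of length 0. By propositions 9 and 5 there would be wild measures of every length. But a flag has length at most $\dim V$. □

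We finish this section with the example from the introduction. The process is a variant of those in [10, 8, 12].

**Proposition 10** *For every $b\ge2$ there is a stationary binary process with rational probabilities, dimension at most 3 and $b\gamma\ge1/4$, which has a $b$-branching of dimension at most 4 and is not a hidden Markov process.*

**Proof.** Let $e^{i\varphi}=(3+4i)/5$. This is not an algebraic integer, hence not a root of unity. Put
$$\beta=\frac1{2b},\qquad u_n=\beta^n\,\frac{3+\cos n\varphi}4,\qquad h_n=\frac{u_{n+1}}{u_n}\in\Big[\frac1{4b},\frac1b\Big].$$
Consider the Markov chain on $\{0,1,2,\dots\}$ which moves from $n$ to $n+1$ with probability $h_n$, and to 0 otherwise. Its stationary distribution is proportional to $u_n$. Let $X$ show $c$ in state 0 and $a$ in all other states. Its word probabilities are rational.

*Dimension and decay floor.* Let $\mathfrak g_n$ be the distribution of the letters following state $n$. Each value of $u_n\mathfrak g_n$ is a fixed linear combination of shifts $u_{n+k}$. So the $\mathfrak g_n$ span a space of dimension at most 3, which contains $\mathfrak G$.

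We have $\mathfrak t_a(u_n\mathfrak g_n)=u_{n+1}\mathfrak g_{n+1}$. Hence $\mathfrak t_a$ is diagonalizable over $\mathbb C$ with eigenvalues among $\beta$ and $\beta e^{\pm i\varphi}$, and trajectories along $aaa\dots$ have decay factor $\beta$. After a letter $c$, any trajectory is a multiple of $\mathfrak g_0$. Each further letter multiplies its norm by some $h_n$ or $1-h_n$. Thus $\gamma\ge1/(4b)$.

*There is no HMM.* We have $P[ca^n]=P[c]\,u_n$. For a sequence represented by a nonnegative matrix and nonnegative vectors, the poles of minimal modulus of the generating function are a positive number times roots of unity (Berstel's theorem [5, chapter 8]). Here $\beta^{-1}e^{i\varphi}$ is a pole of minimal modulus.

*The branching.* Give the root the stationary distribution. A vertex in state $n$ selects, with probability $bh_n$, one uniformly chosen child and gives it state $n+1$. All unselected children get state 0. Along each ray this reproduces the chain.

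Let $Q_n$ be the distribution of the labels when the root has state $n$. All conditional distributions of subtrees are mixtures of the $Q_n$. For $n\ge1$, the run at the root continues for exactly $k$ more generations with probability $(b^ku_{n+k}-b^{k+1}u_{n+k+1})/u_n$. These probabilities sum to 1. Given $k$, the distribution of the labels does not depend on $n$. So the $Q_n$ with $n\ge1$ span at most 3 dimensions, and $Q_0$ adds at most one. □

## 6 Discussion

Among finite-dimensional processes with positive decay floor, the relation between the two model classes can now be stated without mentioning hidden states:

1. OOMs describe the processes whose conditioned continuations span a finite-dimensional space in linear time.
2. HMMs describe those for which this can still be arranged however strongly time branches.

The only inequalities involved are that probabilities be nonnegative. The nonnegative transition matrix is a consequence. If such a process has no HMM, then for every $b>\gamma^{-2}$ all of its $b$-branchings have infinite dimension.

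The theorem applies to any mechanism which generates a finite-dimensional tree process. For example, let every vertex carry a $d$-level quantum system, and let a fixed quantum instrument emit a letter and pass $b$ possibly entangled systems to the children. The distribution of a subtree is linear in the density matrix at its root, so the dimension is at most $d^2$. If the rays show a stationary process with $b\gamma^2>1$, that process has an exact classical finite-state model, whatever the value of $d$. The conclusion concerns the process along the rays. It does not assert that the whole tree process is hidden Markov.

Three questions remain open. First, the theorem says nothing when $\gamma=0$. By proposition 2 this can happen only if some observable operator is singular and some probability is transcendental. Second, proposition 10 and the theorem place the worst-case critical branching number between the orders $\gamma^{-1}$ and $\gamma^{-2}$, and we have not determined the exponent. Third, the proof uses compactness. It gives no bound on the number of hidden states, and no procedure for deciding whether a given OOM has an equivalent HMM.
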